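# Model-dependent interpolation nodes for Bayesian calibration with many outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian calibration an expensive model is often replaced by an interpolating polynomial whose nodes are adapted to the model. If the model has many outputs, all of them share these nodes. We determine how much such adaptation can achieve. For every log-concave prior on an interval and every continuous model with values in a Hilbert space, we prove that there are nodes whose interpolation error is within an absolute constant of the best approximation error. The constant is independent of the degree, the prior, and the number of outputs. For $K$ outputs in the maximum norm, degree $N$, and a uniform prior, the optimal constant has order $\log(1+\min(K,N))$. The nodes cannot in general be nested: we construct one continuous Hilbert-valued model whose interpolants are unbounded along every sequence of nodes.

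**Keywords:** Bayesian model calibration, Interpolation, Lebesgue inequality, Vector-valued models

## 1 Introduction

Bayesian calibration requires many evaluations of a model, so it is common to use a polynomial surrogate. Van den Bos, Sanderse, Bierbooms, and van Bussel [1] construct the surrogate by interpolation at Leja nodes, weighted with information from the current posterior. They bound the error of the posterior by that of the surrogate, and the latter by a weighted Lebesgue inequality.

The constant in that inequality is a worst case over all models. For the uniform weight it grows at least like $\log N$ for any nodes, by Faber's theorem [4]; see Tao [14] for the sharpest local bounds. For Leja nodes it is at least of order $\sqrt N$ along a subsequence [11]. However, the nodes in [1] depend on the model, and only that model has to be interpolated well. Moreover, the analysis in [1] treats a scalar model, whereas its airfoil example has 103 outputs. This suggests the following question. *If the nodes may depend on the model, what is the best constant in the weighted Lebesgue inequality, and how does it depend on the number of outputs?*

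For one real output on a compact interval the constant is 1. The error of best approximation changes sign $N+1$ times, so the best approximation is an interpolant. This is Marcinkiewicz's theorem [8]. The argument already fails for two outputs. The best approximation of degree $N$ to $u(\cos\theta)=e^{\mathrm i(N+1)\theta}$, $0\le\theta\le\pi$, is zero, and its error vanishes nowhere.

Problems on the interpolation of individual functions were raised by Shekhtman [12]. As we recall it, they include whether two continuous functions always admit a common convergent array of nodes, and we know of no published answer. For vector-valued functions, König and Nielsen [7] proved mean convergence at Jacobi nodes in UMD spaces. In the uniform norm we know of no earlier general bound that improves on the Lebesgue constant.

We show that the constant is absolute for outputs in a Hilbert space. In particular, any countable family of continuous functions has a common convergent array. The proof first shows that, for arbitrary nodes, the interpolant is bounded on average over the gaps between them. A fixed point argument then moves the nodes until it is bounded on every gap. The first step is related to the weighted Hilbert inequality of Montgomery and Vaughan [9]. The second is in the spirit of the balancing of gaps by Kilgore [6] and de Boor and Pinkus [3].

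Section 2 introduces the setting. Section 3 contains the main theorem and its consequences for the posterior. In Section 4, explicit models show the effect of the norm on the outputs and the cost of nestedness. Section 5 concludes.

## 2 Interpolation of vector-valued models

### 2.1 The weighted Lebesgue inequality

Let $\Omega\subset\mathbb R$ be an interval. Let $\rho$ be a continuous log-concave probability density on $\Omega$, positive in the interior. Examples are the uniform, Gaussian, and Beta densities with parameters at least 1. Such a density is bounded, and it decays exponentially if $\Omega$ is unbounded.

A *model* is a continuous function $u:\Omega\to Y$, with $Y\neq\{0\}$ a Banach space, such that
$$\|u\|_\rho=\sup_{x\in\Omega}\rho(x)\|u(x)\|<\infty .$$
We write $E_N(u)=\inf\|u-\varphi\|_\rho$, where $\varphi$ ranges over the polynomials of degree at most $N$ with coefficients in $Y$. For a set $X$ of $N+1$ distinct nodes with Lagrange polynomials $\ell_k$, the surrogate is $L_Xu=\sum_k\ell_k\,u(x_k)$. We study the inequality
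$$\|u-L_Xu\|_\rho\le\Gamma\,E_N(u),\tag{1}$$
where $X$ may depend on $u$.

For the uniform weight on $[-1,1]$ we use the norm $\|\cdot\|_\infty$. In that case $\Gamma_N(Y)$ denotes the infimum of all $\Gamma$ such that every model satisfies (1) for some $X$. Clearly $\Gamma_N(Y)\ge1$. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Tools from harmonic analysis

Let $r\ge2$, and let $\hbar_r(Y)$ be the norm on $L^r(\mathbb R;Y)$ of the Hilbert transform
$$Hg(y)=\frac1\pi\,\mathrm{p.v.}\int\frac{g(s)}{y-s}\,ds .$$
This norm is finite exactly when $Y$ is a UMD space. For complex $Y$, this is equivalent to boundedness of the Riesz projection on $L^2(\mathbb T;Y)$ [5, Chapter 5].

For a Hilbert space, $\hbar_2(Y)=1$. By Pichorides' theorem [10] and Fubini's theorem,
$$\hbar_r(\mathbb R)=\hbar_r(\ell^r)=\cot\frac{\pi}{2r}\in[r/2,\,r].$$
Hence $\hbar_r(Y)\ge r/2$ for every $Y$.

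The centered Hardy–Littlewood maximal operator $\mathcal M$ has norm at most $C$ on $L^r$ and at most $Cr$ on the dual space $L^{r'}$. For $h\ge0$ and $d>0$ it satisfies [13]
$$\int\frac{d\,h(s)}{d^2+(y-s)^2}\,ds\le\pi\,\mathcal Mh(y).\tag{2}$$

## 3 Convergence of the surrogate and the posterior

In Sections 3.1 and 3.2, $\rho$ is a positive, continuous, log-concave function on $[0,1]$, and $0<x_0<\dots<x_N<1$ are arbitrary nodes. They divide $[0,1]$ into closed gaps $J_0,\dots,J_{N+1}$, numbered from the left. We put
$$\omega(x)=\prod_{k=0}^N(x-x_k),\qquad F=\rho\,\omega,\qquad \lambda_k=\frac1{\rho(x_k)\,\omega'(x_k)} .$$

### 3.1 The weighted nodal polynomial

The function $\log|F|$ is strictly concave on each gap. Therefore $|F|$ has a unique maximizer $t_j\in J_j$, and $t_k<x_k<t_{k+1}$. Define
$$m_j=|F(t_j)|,\qquad d_j=\min_k|t_j-x_k|,\qquad \delta_k=\min_j|t_j-x_k|,\qquad \mu_j=\frac{d_j}{m_j^{\,r}} .$$
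The weights $\mu_j$ favor the gaps on which $|F|$ is small. Let $\psi(\sigma)=\sigma e^{1-\sigma}$, so that $0\le\psi\le1$ on $[0,\infty)$.

**Lemma 1.** *Let $x\in J_j$ and $\sigma_k=(x-x_k)/(t_j-x_k)\ge0$. Then*
$$|F(x)|\le m_j\prod_{k=0}^N\psi(\sigma_k).$$

*Proof.* We may assume that $x$ is not a node. Let $\chi=\log|\omega|$ and $x_s=t_j+s(x-t_j)$ for $0<s<1$. Concavity of $\log\rho$ and maximality of $t_j$ give
$$s\big(\log\rho(x)-\log\rho(t_j)\big)\le\log\rho(x_s)-\log\rho(t_j)\le\chi(t_j)-\chi(x_s).$$
Divide by $s$ and let $s\to0$. This yields
$$\log\frac{\rho(x)}{\rho(t_j)}\le-\chi'(t_j)(x-t_j)=\sum_k(1-\sigma_k).$$
Exponentiate, and multiply by $\omega(x)/\omega(t_j)=\prod_k\sigma_k$. ∎

The next lemma compares the barycentric weights $\lambda_k$ with the weights of the gaps.

**Lemma 2.** *For all nodes,*
$$\sum_k|\lambda_k|^r\delta_k^{1-r}\le8e^r\sum_j\mu_j .$$

*Proof.* Fix $k$ and let $h(x)=|\lambda_kF(x)/(x-x_k)|$. This function is log-concave on $[t_k,t_{k+1}]$, and $h(x_k)=1$. For $j\in\{k,k+1\}$, divide the inequality of Lemma 1 by $|x-x_k|$ and let $x\to x_k$ within $J_j$. We obtain
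$$e\,h(t_j)\prod_{i\ne k}\psi\Big(\frac{x_k-x_i}{t_j-x_i}\Big)\ge1 .\tag{3}$$
In particular, $\log h\ge-1$ at both $t_k$ and $t_{k+1}$.

Let $t_j$ be the one of these two points that is nearer to $x_k$, and let $D\ge\delta_k$ be the distance from $x_k$ to the other. Log-concavity gives $D\log h(t_j)-\delta_k\le0$. Hence
$$h(t_j)=\frac{|\lambda_k|\,m_j}{\delta_k}\le e .\tag{4}$$

We claim that $\delta_k\le4d_j$. This is clear if $x_k$ is a node nearest to $t_j$. Otherwise the nearest node $x_i$ is the other endpoint of $J_j$, and $(x_k-x_i)/(t_j-x_i)=1+\delta_k/d_j$. By (3) and (4),
$$\psi(1+\delta_k/d_j)\ge e^{-2}>\psi(5).$$
The claim follows because $\psi$ decreases on $[1,\infty)$.

Thus $|\lambda_k|^r\delta_k^{1-r}\le e^r\delta_k/m_j^r\le4e^r\mu_j$. Each $j$ is used by at most two indices $k$. ∎

### 3.2 Stability on average

Let $f:[0,1]\to Y$ satisfy $\rho\|f\|\le1$, and put
$$b_j=\max_{x\in J_j}\rho(x)\,\|L_Xf(x)\| .$$
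For badly placed nodes some $b_j$ can be arbitrarily large. Their weighted average cannot.

**Lemma 3.** *Suppose $\hbar_r(Y)<\infty$. There is an absolute constant $C_0$ such that, with $B=C_0\hbar_r(Y)$,*
$$\sum_j\mu_jb_j^r\le B^r\sum_j\mu_j .$$

*Proof.* We have $\rho L_Xf=FG$, where
$$G(x)=\sum_k\frac{a_k}{x-x_k},\qquad a_k=\lambda_k\rho(x_k)f(x_k),\qquad\|a_k\|\le|\lambda_k| .$$
Let $I_j=[t_j-d_j/2,\,t_j+d_j/2]$. These intervals are disjoint, and $|y-x_k|\ge|t_j-x_k|/2$ for $y\in I_j$ and all $k$.

*Step 1: a bound on one gap.* Let $x\in J_j$ be different from the nodes, let $y\in I_j$, and let $x_i$ be a node nearest to $t_j$. With $\sigma_k$ as in Lemma 1,
$$|x-y|\le d_j\big(|\sigma_i-1|+\tfrac12\big),\qquad|x-x_k|=\sigma_k|t_j-x_k| .$$
For $\sigma>0$ we have the elementary bounds
$$\frac{\psi(\sigma)}\sigma\le e,\qquad\big(|\sigma-1|+\tfrac12\big)\psi(\sigma)\le\tfrac32,\qquad\big(|\sigma-1|+\tfrac12\big)\frac{\psi(\sigma)}\sigma\le\tfrac{3e}2 .$$
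Apply Lemma 1, with the first two bounds if $k\ne i$ and the third if $k=i$. For every $k$ this gives
$$|F(x)|\,\Big|\frac1{x-x_k}-\frac1{y-x_k}\Big|\le 3e\,m_j\,\frac{d_j}{(t_j-x_k)^2}.$$
Consequently, for all $y\in I_j$,
$$\frac{b_j}{m_j}\le\|G(y)\|+9Q_j,\qquad Q_j=\sum_k\frac{d_j\|a_k\|}{(t_j-x_k)^2}.\tag{5}$$

*Step 2: replacing the poles by a function.* The intervals $U_k=[x_k-\delta_k/4,\,x_k+\delta_k/4]$ are disjoint. Put
$$g=\sum_k\frac{2a_k}{\delta_k}\mathbf 1_{U_k},$$
so that $\int_{U_k}g=a_k$. Write $|g|$ for the scalar function $\|g(\cdot)\|$. By Lemma 2,
$$\|g\|_{L^r}\le4e\Big(\sum_j\mu_j\Big)^{1/r}.\tag{6}$$

Let $y\in I_j$ and $s\in U_k$. Since $|t_j-x_k|\ge\max(d_j,\delta_k)$, we have $d_j^2+(y-s)^2\le5(t_j-x_k)^2$. By (2),
$$Q_j\le5\pi\,\mathcal M|g|(y).\tag{7}$$
Also $|y-x_k|\ge\delta_k/2$, and hence $|y-s|\ge|y-x_k|/2$. Comparing $1/(y-s)$ with $1/(y-x_k)$ gives
$$\|G(y)-\pi Hg(y)\|\le W(y):=\sum_k\frac{\delta_k\|a_k\|}{2(y-x_k)^2}\,\mathbf 1_{\{|y-x_k|\ge\delta_k/2\}} .\tag{8}$$

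We bound $W$ by duality. If $|y-x_k|\ge\delta_k/2$ and $s\in U_k$, then $\delta_k^2+(y-s)^2\le7(y-x_k)^2$. For $h\ge0$, inequality (2) therefore gives
$$\int Wh\le11\sum_k\|a_k\|\inf_{U_k}\mathcal Mh\le11\int|g|\,\mathcal Mh .$$
Thus $\|W\|_{L^r}\le Cr\|g\|_{L^r}$.

*Step 3: summation.* The interval $I_j$ has length $d_j$. By (5), (7), and (8),
$$\Big(\sum_j\mu_jb_j^r\Big)^{1/r}\le\pi\|Hg\|_{L^r}+\|W\|_{L^r}+45\pi\big\|\mathcal M|g|\big\|_{L^r}\le C\big(\hbar_r(Y)+r\big)\|g\|_{L^r}.$$
Now use (6) and $r\le2\hbar_r(Y)$. ∎

### 3.3 Stability on every gap

Lemma 3 says that some gaps are always good. We now lengthen the good gaps at the expense of the bad ones.

**Theorem 1.** *Let $\rho$ be a log-concave density as in Section 2.1, let $r\ge2$, and let $Y$ be a UMD space. Let $u:\Omega\to Y$ be a model and let $N\ge0$.*

*Then there is a set $X\subset\Omega$ of $N+1$ distinct nodes such that*
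$$\|u-L_Xu\|_\rho\le C\,\hbar_r(Y)\,E_N(u),$$
*where $C$ is an absolute constant. In particular, if $Y$ is a Hilbert space, then (1) holds with an absolute constant.*

*Proof.* If $E_N(u)=0$, then $u$ is a polynomial of degree at most $N$ and any nodes will do. Otherwise choose a polynomial $\varphi$ of degree at most $N$ with $\|u-\varphi\|_\rho\le2E_N(u)$, and put $f=(u-\varphi)/(2E_N(u))$. Since $L_X\varphi=\varphi$, it suffices to find $X$ with $\|L_Xf\|_\rho\le4B$.

There is a compact interval $\Omega'$ in the interior of $\Omega$ such that
$$\|q\|_\rho\le2\max_{\Omega'}\rho\|q\|$$
for all polynomials $q$ of degree at most $N$. For real polynomials this follows from Dini's theorem on the unit sphere of a finite-dimensional space. The vector-valued case follows by applying linear functionals. After an affine change of variable we may assume $\Omega'=[0,1]$. It remains to find nodes with $b_j\le2B$ for all $j$.

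Let $n=N+2$ and $0<\eta<1/(2n)$. We describe the nodes by their vector of gap lengths, which we restrict to the simplex
$$\Delta_\eta=\Big\{\gamma\in\mathbb R^n:\ \gamma_j\ge\eta,\ \sum_j\gamma_j=1\Big\}.$$
The numbers $b_j$ depend continuously on $\gamma$ because $f$ is continuous. So do the $\mu_j$, because the maximizers $t_j$ are unique. Put
$$w_j=\mu_j\max(2B^r-b_j^r,\,0).$$
By Lemma 3, $\sum_jw_j\ge B^r\sum_j\mu_j>0$. Thus $\nu_j=w_j/\sum_iw_i$ defines a continuous probability vector, and
$$\nu_j\le\frac{2\mu_j}{\sum_i\mu_i}.\tag{9}$$
By Brouwer's theorem there is $\gamma\in\Delta_\eta$ with
$$\gamma_j=\eta+(1-n\eta)\,\nu_j(\gamma)\quad\text{for all }j.$$

Suppose that $\nu_i=0$ for some $i$, so that $\gamma_i=\eta$. A node $x_k$ at an end of $J_i$ has $\delta_k\le\eta$ and $|\lambda_k|\ge1/\max\rho$. Lemma 2 gives
$$\sum_l\mu_l\ge\frac{\eta^{1-r}}{8e^r(\max\rho)^r}.$$
On the other hand, a longest gap $J_j$ has $\gamma_j\ge1/n$, so $\nu_j\ge1/(2n)$. Its midpoint is at distance at least $1/(2n)$ from every node. Hence $m_j\ge(2n)^{-N-1}\min\rho$, and $\mu_j$ is bounded independently of $\eta$. For small $\eta$ these estimates contradict (9).

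For such $\eta$ all $\nu_j$ are therefore positive. This means that $b_j^r<2B^r$ for every $j$. ∎

By Faber's theorem no array of nodes serves all continuous functions. Countably many can be served at once, each at its own best rate.

**Corollary 1.** *Let $f_1,f_2,\dots$ be continuous real functions on $[-1,1]$. For every $N$ there is a set $X$ of $N+1$ nodes such that*
$$\|f_i-L_Xf_i\|_\infty\le C\,i\,E_N(f_i)\quad\text{for all }i .$$

*Proof.* Let $\varphi_i$ be the best approximation of $f_i$. Let $u$ have components $(f_i-\varphi_i)/(iE_N(f_i))$, taken to be zero if $E_N(f_i)=0$. Then $u$ is continuous with values in $\ell^2$, and $\|u\|_\infty\le2$. Apply Theorem 1 and read off each component. ∎

### 3.4 Convergence of the posterior

Let $Y$ be a Hilbert space, $p$ the prior, $P(u(x))$ the likelihood, and $u_N=L_Xu$. Part (i) below combines Theorem 1 with the Lipschitz argument of [1].

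**Corollary 2.**

*(i) Let $p$ be a density as in Section 2.1, and let $P$ have Lipschitz constant $D$. For the nodes of Theorem 1 with $\rho=p$, the unnormalized posteriors satisfy*
$$\|P(u_N)\,p-P(u)\,p\|_\infty\le C\,D\,E_N(u).$$

*(ii) Let $p$ be any prior on $[-1,1]$, and let $P(y)=\exp(-\tfrac12\|z-y\|^2)$ for data $z\in Y$. Take the nodes of Theorem 1 for the uniform weight, and put $\varepsilon=CE_N(u)$ and $\kappa=\|z-u\|_\infty$. Then the Kullback–Leibler divergence between the true and surrogate posteriors, in either order, is at most $\tfrac12\varepsilon^2(\kappa+\varepsilon/2)^2$.*

*Proof.* In (i), the left side is at most $D\|u-u_N\|_p$. In (ii), the difference $\Phi$ of the two negative log-likelihoods satisfies $|\Phi|\le\varepsilon(\kappa+\varepsilon/2)$. The divergence equals $\log\mathbb E\,e^{\mp(\Phi-\mathbb E\Phi)}$, with the expectation taken under one of the two posteriors. By Hoeffding's lemma this is at most $\frac12\|\Phi\|_\infty^2$. ∎

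A noise covariance can be absorbed in the norm of $Y$. The constant $C$ does not depend on it or on the number of measurements.

## 4 Explicit test cases

We now construct models that are difficult for every choice of nodes. Throughout this section $\Omega=[-1,1]$, the weight is uniform, and $T_k$ denotes the Chebyshev polynomial of degree $k$.

### 4.1 Other norms on the outputs

The first construction is a vector-valued reading of the averaging identity of Marcinkiewicz and Berman [8, 2]. Let $e_n(t)=e^{\mathrm int}$, and let $S_N$ be the $N$th Fourier partial sum.

**Lemma 4.** *Let $Y$ be $C(\mathbb T)$, or $L^2(\mathbb T;Z)$ for a complex Banach space $Z$. Let $\phi\in Y$ be a trigonometric polynomial, and define*
$$u(x)=\sum_nT_{|n|}(x)\,\hat\phi(n)\,e_n .$$
*Then $\|u\|_\infty\le\|\phi\|$, and every set $X$ of $N+1$ nodes satisfies*
$$\|L_Xu\|_\infty\ge\tfrac12\big(\|S_N\phi\|-\|\phi\|\big).$$

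*Proof.* The first claim follows from $u(\cos\theta)=\frac12\big(\phi(\cdot+\theta)+\phi(\cdot-\theta)\big)$.

The mean of $(L_XT_{|n|})(\cos\theta)\,e^{\mathrm in\theta}$ over $\theta\in[0,2\pi]$ is $1$ for $n=0$, is $\frac12$ for $1\le|n|\le N$, and is $0$ for $|n|>N$. Hence
$$\frac1{2\pi}\int_0^{2\pi}\big[(L_Xu)(\cos\theta)\big](\cdot+\theta)\,d\theta=\tfrac12\big(S_N\phi+\hat\phi(0)\big).$$
Translations are isometries of $Y$, and $\|\hat\phi(0)\|\le\|\phi\|$. The second claim follows. ∎

Let $\ell^\infty_K$ denote $\mathbb R^K$ with the maximum norm.

**Theorem 2.**

*(i) For all $K,N\ge1$,*
$$c\log\big(1+\min(K,N)\big)\le\Gamma_N(\ell^\infty_K)\le C\log\big(1+\min(K,N)\big).$$

*(ii) A complex Banach space $Z$ is a UMD space if and only if $\sup_N\Gamma_N\big(L^2(\mathbb T;Z)\big)<\infty$.*

*Proof.* (i) Chebyshev nodes give the upper bound $C\log(1+N)$. For $r=\max(2,\log K)$, the $\ell^r$ and $\ell^\infty$ norms on $\mathbb R^K$ differ by a factor of at most $e$. Theorem 1 therefore gives the upper bound $C\log(1+K)$.

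For the lower bound we may assume $K\ge16$, since $\Gamma_N\ge1$. Let $m=\min(N,\lfloor K/16\rfloor)$, and take the Fejér polynomial
$$\phi=\sum_{1\le|l|\le m}\frac{e_{N+1+l}}l\in C(\mathbb T).$$
The classical bound $|\sum_{l\le m}\sin(lt)/l|<2$ gives $\|\phi\|\le4$. Also $|S_N\phi(0)|\ge\log m$.

The model $u$ of Lemma 4 and all its interpolants take values of the form $y=e_{N+1}h$, with $h$ a trigonometric polynomial of degree at most $m$. Let $\iota y\in\mathbb R^{16m}\subset\mathbb R^K$ list the real and imaginary parts of $y$ at $8m$ equidistant points. By Bernstein's inequality,
$$\|\iota y\|\le\|y\|\le\frac{\sqrt2}{1-\pi/8}\,\|\iota y\|\le3\|\iota y\| .$$
Thus $\|\iota u\|_\infty\le4$, while $\|L_X\iota u\|_\infty\ge(\log m-4)/6$ for every $X$. It follows that $\Gamma_N(\ell^\infty_K)\ge\frac1{24}\log m-2$. Together with $\Gamma_N\ge1$, this proves the lower bound.

(ii) If $Z$ is a UMD space, so is $L^2(\mathbb T;Z)$, and Theorem 1 applies. Conversely, let $\Gamma$ exceed the supremum. Lemma 4 gives $\|S_N\phi\|\le(2\Gamma+3)\|\phi\|$ for all $N$ and all trigonometric polynomials $\phi$. For large $N$, the function $e_NS_N(e_{-N}\phi)$ is the Riesz projection of $\phi$. That projection is therefore bounded. ∎

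For $K=1$ and for $K\ge N$, part (i) gives the orders in the theorems of Marcinkiewicz and Faber respectively. In between, the logarithm counts outputs instead of nodes.

### 4.2 Nested nodes

The method of [1] requires nested nodes, so that evaluations can be reused. Given distinct points $x_0,x_1,\dots$, let $L_n$ denote interpolation at $x_0,\dots,x_n$.

For $N\ge2$ and $h=N^{-3}$, define a continuous model $v_N=(v',v'')$ with values in the Hilbert space $L^2(\mathbb R)\oplus\ell^2$ by
$$v'(x)=h^{-1/2}\,\mathbf 1_{[x,x+h]},\qquad v''(x)=\big(N^{-1/2}e^{-k/N}T_k(x)\big)_{k\ge1}.$$
Then $\|v'(x)\|=1$ and $\|v''(x)\|\le1$.

The proof below bounds a Vandermonde determinant through the arithmetic-geometric mean inequality, as Pouchol [11] does for Leja nodes. It also uses the standard positivity of the smoothed logarithmic kernel.

**Lemma 5.** *For all distinct $x_0,\dots,x_N\in[-1,1]$,*
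$$M:=\max_{0\le n\le N}\|L_nv_N\|_\infty\ge c\,(\log N)^{1/4}.$$

*Proof.* We have $M\ge1$, and we may assume $M\le\sqrt N$. Write $x_n=\cos\theta_n$ and $\omega_n(x)=\prod_{j<n}2(x-x_j)$. For $1\le n\le N$ and $1/N\le\eta\le1$, put
$$w_n=e^{\eta+\mathrm i\theta_n},\qquad z_n=\tfrac12(w_n+w_n^{-1}),\qquad A_n(\eta)=e^{n\eta}\,\frac{|\omega_n(x_n)|}{|\omega_n(z_n)|}.$$
We show that $v'$ forces $A_n$ to be large on average at every scale $\eta$, while $v''$ bounds its total over all scales.

*Step 1: the numerators.* Suppose two nodes are at distance $d<h$. Markov's inequality for $L_Nv'$ gives $\sqrt{2d/h}\le MN^2d$. Then $d\ge2/(M^2N)>h$, a contradiction. The vectors $v'(x_j)$ are therefore orthonormal, and the Lagrange polynomials of $x_0,\dots,x_N$ satisfy $\sum_j\ell_j(x)^2\le M^2$.

Let $\mathbf V$ be the Vandermonde matrix of these nodes in the basis $1,\sqrt2\,T_1,\dots,\sqrt2\,T_N$. This basis is orthonormal for the arcsine distribution, so the squared Frobenius norm of $\mathbf V^{-1}$ is at most $M^2$. The arithmetic-geometric mean inequality for its squared singular values gives
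$$\prod_{n=1}^N\omega_n(x_n)^2=2^N(\det\mathbf V)^2\ge2^N\Big(\frac{N+1}{M^2}\Big)^{N+1}\ge\Big(\frac N{M^2}\Big)^N.\tag{10}$$

*Step 2: the denominators.* From $2(z_n-x_j)=w_n(1-e^{\mathrm i\theta_j}/w_n)(1-e^{-\mathrm i\theta_j}/w_n)$ we obtain
$$\log|2(z_n-x_j)|=\eta-2\sum_{k\ge1}\frac{e^{-k\eta}}k\,T_k(x_n)T_k(x_j).$$
Let $s_k=\sum_{n=0}^NT_k(x_n)$. Summing over $j<n$ and using $2T_k^2=1+T_{2k}$ gives
$$\sum_{n=1}^N\log\big(e^{-n\eta}|\omega_n(z_n)|\big)=\sum_{k\ge1}\frac{e^{-k\eta}}k\Big(\frac{N+1}2+\frac{s_{2k}}2-s_k^2\Big).$$
Discard the terms $-s_k^2$ with $k$ odd, and put $y_k=e^{-k\eta}s_{2k}$. The right side is then at most
$$\frac{N+1}2\log\frac2\eta+\sum_{k\ge1}\frac{y_k-y_k^2}{2k}.$$
A term of the last sum is at most $1/8$ if $k\le N$, and at most $\frac12e^{-k/N}$ if $k>N$. So the whole expression is at most $\frac N2\log\frac1\eta+3N$. With (10) and the arithmetic-geometric mean inequality, this yields
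$$\frac1N\sum_{n=1}^NA_n(\eta)^2\ge\frac{e^{-6}N\eta}{M^2}.\tag{11}$$

*Step 3: the total over all scales.* Fix $n$, and write $w=w_n$ and $z=z_n$. Let $R_k=T_k(x_n)-(L_{n-1}T_k)(x_n)$, which vanishes for $k<n$. The generating function of the Chebyshev polynomials is
$$\Psi(x):=\frac12+\sum_{k\ge1}w^{-k}T_k(x)=\frac{w-w^{-1}}{4(z-x)} .$$
The interpolation error of $1/(z-x)$ is $\omega_n(x)/\big(\omega_n(z)(z-x)\big)$. Therefore
$$\sum_{k\ge n}w^{-k}R_k=\Psi(x_n)\,\frac{\omega_n(x_n)}{\omega_n(z)} .$$
Positivity of the Poisson kernel gives
$$\operatorname{Re}\Psi(x_n)=\frac12+\sum_{k\ge1}e^{-k\eta}\cos^2k\theta_n\ge\frac14\coth\frac\eta2\ge\frac1{2\eta}.$$
With $\alpha_i=e^{-i/N}|R_{n+i}|$, it follows that
$$\frac{A_n(\eta)}{2\eta}\le\sum_{i\ge0}\alpha_i\,e^{-i(\eta-1/N)}.$$

By the definition of $v''$,
$$\sum_i\alpha_i^2\le e^2N\,\|v''-L_{n-1}v''\|_\infty^2\le4e^2NM^2 .$$
Hilbert's inequality now gives
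$$\int_{1/N}^1\frac{A_n(\eta)^2}{4\eta^2}\,d\eta\le e\int_0^\infty e^{-s}\Big(\sum_i\alpha_ie^{-is}\Big)^2ds=e\sum_{i,j\ge0}\frac{\alpha_i\alpha_j}{i+j+1}\le4\pi e^3NM^2 .$$
Average this over $n$ and insert (11). The result is $\log N\le16\pi e^9M^4$. ∎

**Theorem 3.** *There is a continuous model $u$ on $[-1,1]$, with values in a separable Hilbert space, such that*
$$\sup_n\|L_nu\|_\infty=\infty$$
*for every sequence of distinct nodes $x_0,x_1,\dots$ in $[-1,1]$.*

*Proof.* Choose $N_m$ with $\log N_m\ge m^8$, and let $u=(v_{N_m}/m)_{m\ge1}$ in the Hilbert direct sum. The series converges uniformly, so $u$ is continuous. By Lemma 5, every sequence of nodes satisfies $\max_{n\le N_m}\|L_nu\|_\infty\ge cm$ for all $m$. ∎

The model is fixed before the nodes are chosen. The theorem thus covers every rule that adds one node at a time, including adaptively weighted Leja nodes with any likelihood and any tempering. For the same model, Theorem 1 provides non-nested nodes with uniform convergence.

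## 5 Conclusion

When the nodes may depend on the model, the Lebesgue constant is no longer the relevant quantity. For outputs in a Hilbert space and any log-concave prior, interpolation can match best approximation up to an absolute constant, and the posterior inherits this rate. In the maximum norm the optimal loss is logarithmic in the smaller of the number of outputs and the degree. Requiring the nodes to be nested can destroy convergence altogether.

### 5.1 Future work

Theorem 1 is an existence result for one parameter, and its fixed point argument uses the whole model. It describes what adaptation can achieve, but gives no procedure that finds the nodes from few evaluations. The model in Theorem 3 has infinitely many outputs. We do not know whether every continuous model with finitely many outputs has a convergent nested sequence of nodes.
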